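# Discovering Polynomial ODE Systems from a Fixed Noisy Grid: No Valid Additive Lipschitz Objective and No Root-N Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for discovering ordinary differential equations (ODEs) typically minimize an objective summed over trajectories. We ask whether such an objective can be valid when $N$ trajectories, with unknown initial distribution, are measured with Gaussian noise on a fixed finite grid. For the class of polynomial systems of degree $n\ge2$ in $J\ge2$ variables, the answer is no on every grid. No additive objective that is Lipschitz in the coefficients and grows at most exponentially in the data is valid. No estimator of any kind is $\sqrt N$-consistent throughout the class. Both statements follow from a transcendence theorem: for almost every such system, the states at the sampling times satisfy no nonzero entire relation. We prove this for short windows in every dimension, for planar systems on windows of any length apart from countably many time lags, and on every grid under a geometric condition. The last case includes Lotka–Volterra models without blow-up, for almost every interaction matrix.

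## 1 Introduction

An ODE constrains the time derivative of a trajectory, while a dataset records noisy states at finitely many times. Qian, Kacprzyk & van der Schaar (2022) call this the *equation-data mismatch*. Their method, D-CODE, uses a variational objective that involves neither the derivative nor the initial condition. They justify it in the limit where each smoothed trajectory converges to the true one.

Their motivating applications are far from this limit. A clinical study can enroll more patients, but its visit schedule and measurement precision stay fixed. Each trajectory then remains uncertain, and the bias of the objective does not average out. One might hope to remove this bias with better testing functions or a better noise correction. For affine systems, an exact correction does exist.

In this work, we show that it does not exist for the class of nonlinear polynomial systems. An unbiased statistic would give an entire function that vanishes on all sampled trajectories. Theorem 1 excludes such functions for systems satisfying an explicit non-resonance condition, in the three settings listed in the abstract. The condition involves only the terms of highest degree, and it holds for almost all coefficients.

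Theorems 2 and 3 draw the consequences for objectives and estimators. They apply even when the functional form, the noise level and every constant except an overall time scale are known.

## 2 Background and problem setting

Consider $\dot x=f(x)$ in $\mathbb R^J$, with flow $\Phi_t$. Fix a compact box $K$ with nonempty interior and a grid $0=t_0<\dots<t_m=T$. We assume throughout that solutions starting in $K$ exist on $[0,T]$. The *sampled trajectory* is
$$X_f(\xi)=\big(\Phi_{t_0}(\xi),\dots,\Phi_{t_m}(\xi)\big)\in\mathbb R^M,\qquad M=J(m+1).$$
The dataset consists of $N$ independent copies of
$$Y=X_f(\xi)+\sigma Z. \tag{1}$$
Here $\sigma>0$ is known and $Z$ is standard Gaussian. The initial condition $\xi$ is independent of $Z$ and has an unknown density $p\in\mathcal P$. The class $\mathcal P$ consists of the densities on $K$ that are bounded and bounded away from zero. We write $P_{f,p}$ for the law of $Y$.

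**Objectives.** It is enough to study families $f_\theta$ with one unknown constant. We let $\theta$ range over a bounded open interval $\mathcal I$ and assume that $f_\theta(x)$ is smooth in $(\theta,x)$.

**Definition 1.** An *additive Lipschitz objective* is a sum $\sum_{i\le N}\ell(\theta,Y_i)$, where $\ell$ is measurable, does not depend on $N$, and satisfies
$$|\ell(\theta,y)|\le Ce^{C|y|},\qquad |\ell(\theta,y)-\ell(\theta',y)|\le C|\theta-\theta'|e^{C|y|}.$$
It is *valid* if, for all $\theta\in\mathcal I$ and $p\in\mathcal P$, the function $\theta'\mapsto\mathbb E_{f_\theta,p}\,\ell(\theta',Y)$ has its unique minimum at $\theta$.

For polynomial systems and a fixed linear smoother, the objectives of D-CODE and of two-step regression have this form. So does trajectory matching with the initial condition optimized over $K$.

**Relations.** The following property connects the dynamics to the statistics.

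**Definition 2.** The system $f$ is *relation-free* on the grid if the only entire function $\Psi:\mathbb C^M\to\mathbb C$ that vanishes on $X_f(K)$ is $\Psi=0$.

**Proposition 1.** *Let $f$ be relation-free and $\psi\in L^2(P_{f,p})$. If $\mathbb E[\psi(Y)\mid\xi]=0$ almost surely, then $\psi=0$ almost everywhere.*

## 3 Related work

### 3.1 Data-driven discovery of ODEs

Sparse regression (Brunton et al., 2016), its weak form (Messenger & Bortz, 2021) and D-CODE rely on recovering derivatives or integrals of trajectories. Gugushvili & Klaassen (2012) obtain the parametric rate as the sampling becomes dense. Schötz (2024) treats many short trajectories with known initial conditions. In our setting the grid is fixed and the initial conditions are unknown.

### 3.2 Incidental parameters and measurement error

Model (1) is of the type introduced by Neyman & Scott (1948). Moment conditions that eliminate individual effects are studied by Bonhomme (2012), and approximate ones by Bonhomme et al. (2024). The role of entire functions under Gaussian noise goes back to Stefanski (1989). The passage from zero information to the failure of the parametric rate follows Chamberlain (1986, 2010). Our proofs of Proposition 1 and Theorems 2 and 3 adapt these known arguments.

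For errors-in-variables regression, Butucea & Taupin (2008) give conditions for the parametric rate and ask whether it is always attainable. Chen et al. (2025) prove slow rates for non-analytic transformations of a latent variable. Our sampled flows are analytic, so the obstruction has to come from their global continuation.

### 3.3 Transcendence of solutions

Using branching in complex time to obstruct integrability is an idea of Kovalevskaya, developed by Ziglin (1982) and Yoshida (1983). Strong results on *algebraic* relations for generic equations are due to Jouanolou (1979), Jaoui (2021) and DeVilbiss & Freitag (2023). Algebraic independence does not suffice here: $\xi$ and $e^\xi$ are algebraically independent but satisfy an entire relation. The Khudai-Verenov density theorem (see Ilyashenko & Yakovenko, 2008) excludes entire relations along a typical orbit of a generic complex planar system. Theorem 1 concerns any number of time shifts jointly, and it also covers higher dimensions.

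## 4 Main results

### 4.1 Non-resonant systems

Let $f$ be a real polynomial system of degree $n\ge2$ in $J\ge2$ variables, and let $F$ be its homogeneous part of degree $n$. A *ray* is a complex line $\mathbb Ca$ with $F(a)=\mu a$. Let $\mu_2,\dots,\mu_J$ be the eigenvalues of $DF(a)$ on $\mathbb C^J/\mathbb Ca$. When $\mu\neq0$, the *exponents* of the ray are
$$\rho_l=1-\mu_l/\mu,\qquad l=2,\dots,J.$$
Up to normalization, they are the Kovalevskaya exponents.

**Definition 3.** The system is *non-resonant* if $F$ has no zero in $\mathbb C^J\setminus\{0\}$ and there are $\gamma,\kappa>0$ such that, at every ray,
$$|k_1+k_2\rho_2+\dots+k_J\rho_J|\ge\gamma|k|^{-\kappa}\qquad\text{for all }k\in\mathbb Z^J\setminus\{0\}. \tag{2}$$

**Proposition 2.** *For Lebesgue-almost every real $F$, the system is non-resonant, whatever its lower-order terms. The same holds for $F_j(x)=x_j(Ax)_j$ and almost every real matrix $A$.*

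Each ray is a point of the hyperplane at infinity $L\subset\mathbb P^J$. For a non-resonant system, exactly one invariant analytic curve passes through this point transversally to $L$ (Lemma 1). We call it the *separatrix* of the ray.

### 4.2 Theoretical results

**Theorem 1.** *Let $f$ be non-resonant. There are a number $T_0=T_0(f,K)>0$ and, if $J=2$, a countable set $E=E(f,K)$, such that $f$ is relation-free in each of the following cases.*

*(a) $T\le T_0$.*

*(b) $J=2$, and $t_i-t_j\notin E$ for all $i\ne j$.*

*(c) $K$ lies in a connected, forward-invariant set $\mathcal R\subset\mathbb R^J$, solutions from $\mathcal R$ exist for all $t\ge0$, and $\mathcal R$ contains an unbounded real arc of a separatrix.*

The number of sampling times is arbitrary in all three cases.

**Idea of the proof.** We continue a supposed relation until one sampled state is about to blow up while the others stay regular. Circling the blow-up time spreads the relation to the whole hypersurface of states with that blow-up time. We then show that this hypersurface cannot lie in a proper analytic subset. Such a subset would have to be algebraic in the state, and this contradicts Bézout's theorem.

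**Theorem 2 (no valid objective).** *Suppose $f_\theta$ is relation-free for almost every $\theta\in\mathcal I$. Let $\ell$ define an additive Lipschitz objective. If $\theta$ is a local minimum of $\theta'\mapsto\mathbb E_{f_\theta,p}\,\ell(\theta',Y)$ for all $\theta$ and $p$, then $\ell(\cdot,y)$ is constant for almost every $y$. In particular, no additive Lipschitz objective is valid.*

**Theorem 3 (no parametric rate).**

*(i) Suppose $f_\theta$ is relation-free at one value $\theta$. For all $u\in\mathbb R$ and $p\in\mathcal P$, there are $p_N\in\mathcal P$ with $\|p_N-p\|_\infty\to0$ and*
$$\Big\|P^{\otimes N}_{f_{\theta+u/\sqrt N},\,p}-P^{\otimes N}_{f_\theta,\,p_N}\Big\|_{\rm TV}\to0 .$$

*(ii) Suppose $f_\theta$ is relation-free for a dense set of $\theta$. Then no sequence of estimators satisfies $\hat\theta_N-\theta=O_P(N^{-1/2})$ at every $(\theta,p)\in\mathcal I\times\mathcal P$.*

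Part (i) applies to $f+\theta h$ at $\theta=0$, for relation-free $f$ and any smooth $h$. Thus any extra term of size $N^{-1/2}$ can be imitated by a vanishing change in the initial distribution.

**Corollary 1.** *Fix any grid, any $\sigma>0$ and any non-resonant $f$. The family $\dot x=\theta f(x)$ has no valid additive Lipschitz objective and no $\sqrt N$-consistent estimator on any interval $\mathcal I\subset(0,T_0/T)$. If $J=2$ or condition (c) holds, the same is true on every interval $\mathcal I\subset(0,\infty)$ on which the solutions exist.*

Indeed, sampling $\theta f$ at the times $t_j$ is the same as sampling $f$ at the times $\theta t_j$. By Proposition 2, the class of systems of degree $n$ contains such families for every grid.

Identifiability is not the obstacle. Gaussian convolution is injective, so the law of $Y$ determines $\Phi_{\theta t_1}$ on $K$. This determines $\theta$ within any sufficiently short interval.

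All proofs are in Appendix A.

## 5 The results in action

**Lotka–Volterra models.** Consider $\dot x_j=x_j\big(r_j+(Ax)_j\big)$ with $J\ge2$ species and $K$ in the nonnegative orthant. Assume that solutions in the orthant exist for all positive time, as they do for competing species. For almost every $A$ the system is non-resonant, and the first coordinate axis is a separatrix. Hence (c) holds with $\mathcal R$ the closed orthant. These models are relation-free on every grid and for all growth rates.

**Odd dimension.** If $J$ is odd, $F$ has a real ray by the hairy ball theorem. Its separatrix is real by uniqueness. So every non-resonant system in odd dimension whose real solutions all exist for $t\ge0$ is relation-free on every grid.

**Planar systems.** On any grid, every nonempty open set of planar systems of degree $n\ge2$ (with solutions existing on the window) contains a family covered by Corollary 1. This includes every neighborhood, among cubic systems, of the glycolytic oscillator studied by Qian et al.

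**Affine systems.** Nonlinearity is needed. If a candidate affine system has $\Phi_{t_1}(x)=Bx+b$, then
$$|y_1-By_0-b|^2-\sigma^2\big(J+\|B\|_F^2\big)$$
has nonnegative expectation. The expectation is zero exactly when the candidate has the true one-step map.

**Random times.** The fixed grid is also needed. Let $t$ be uniform on $[0,T]$, let $y=x(t)+\sigma Z$, and let $g$ be a testing function vanishing at $0$ and $T$. For polynomial $f$, put $f_j^\sharp(y)=\mathbb E f_j(y+\mathrm i\sigma Z')$, with $Z'$ standard Gaussian. Given the trajectory, $f_j^\sharp(y)g(t)+y_j\dot g(t)$ has mean
$$\frac1T\int_0^T\big(f_j(x)g+x_j\dot g\big)\,dt=0 .$$
So D-CODE's variational identity has an exact noisy counterpart at random times. By Proposition 1, it has none on a grid where $f$ is relation-free.

## 6 Discussion on limitations and open challenges

**Long windows.** For $J\ge3$ we cover long windows only under (c). The planar proof uses the fact that every orbit at infinity approaches a ray. For $J=3$, the corresponding statement is the minimal set problem of Camacho et al. (1988), which we do not address.

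**Resonant systems.** Many sparse systems are resonant, including the Lorenz system and the glycolytic oscillator. Theorem 1 does not decide whether these particular systems are relation-free.

**Slower rates.** We do not determine the optimal rate. Our theorems allow consistent estimation by non-additive methods, such as that of Kiefer & Wolfowitz (1956), or by objectives that change with $N$.

## Appendix A. Theoretical results: proofs

Put $\nu=n-1$. In A.1–A.4, $f$ is non-resonant and is regarded as a holomorphic vector field on $\mathbb C^J$. Besides the theorems of Chow and Bézout, we use the following classical results.

**(S) Siegel (1952).** Suppose a holomorphic vector field vanishes at $0$, and its linear part is diagonalizable with eigenvalues $\lambda$. If $|\alpha\cdot\lambda-\lambda_l|\ge\gamma|\alpha|^{-\kappa}$ for all $l$ and all multi-indices with $|\alpha|\ge2$, then the field is holomorphically linearizable near $0$.

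**(T) Thullen (1935), Remmert & Stein (1953).** Let $L'$ be an irreducible analytic hypersurface in a complex manifold $\Omega$, and let $H$ be a closed analytic hypersurface of $\Omega\setminus L'$. If $\overline H$ does not contain $L'$, then $\overline H$ is an analytic hypersurface of $\Omega$.

**(C) Second Cousin problem.** In a Stein manifold $U$ with $H^2(U,\mathbb Z)=0$, every analytic hypersurface has a global reduced equation.

**(F) Fixed points.** A holomorphic self-map of $\mathbb P^{J-1}$ of algebraic degree $n\ge2$ has $1+n+\dots+n^{J-1}$ fixed points, counted with multiplicity (Fornæss & Sibony, 1994). If $J=2$ and no multiplier $\lambda$ equals $1$, then $\sum 1/(1-\lambda)=1$ (Milnor, 2006, §12).

The rays are the fixed points of the map induced by $F$, and their multipliers are $1-\rho_l\ne1$. So they are simple, and there are exactly $1+n+\dots+n^{J-1}$ of them.

### A.1 Coordinates near a ray

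**Lemma 1.** *Near each ray, $\mathbb P^J$ has coordinates $(w,c)=(w,c_2,\dots,c_J)$, centered at the ray, with $L=\{w=0\}$ and*
$$f=\frac{D}{\nu w^\nu},\qquad D=w\partial_w+\sum_l\rho_lc_l\partial_{c_l}. \tag{3}$$
*The only invariant analytic curve through the origin that is transverse to $L$ is $\{c=0\}$.*

*Proof.* After a linear change of variables, the ray is $\mathbb Ce_1$. Put $v=1/x_1$, $u_l=x_l/x_1$ and $\tilde f_l=v^nf_l$. The $\tilde f_l$ are polynomials in $(v,u)$, with $\tilde f_1(0)=\mu\neq0$. Direct calculation gives
$$f=-\tilde f_1v^{-\nu}W,\qquad W=v\partial_v+\sum_{l\ge2}\big(u_l-\tilde f_l/\tilde f_1\big)\partial_{u_l}.$$
The eigenvalues of $W$ at $0$ are $1,\rho_2,\dots,\rho_J$. By (2) they are distinct and (S) applies. Since $Wv=v$, condition (2) also shows that $v$ is a multiple of the first linearizing coordinate. So $W=v\partial_v+\sum\rho_lc_l\partial_{c_l}$ in suitable coordinates $(v,c)$.

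Solve $Ws=-v^\nu/\tilde f_1$ term by term. By (2), the coefficients are multiplied by at most polynomially growing factors, so the series converges. The solution satisfies $fs=1$ and has the form $s=(ve^\varphi)^\nu$, with $\varphi$ holomorphic. Set $w=ve^\varphi$ and replace $c_l$ by $c_le^{\rho_l\varphi}$. Then $W=(1+W\varphi)D$, so $f$ is proportional to $D$. The identity $f(w^\nu)=1$ gives (3).

Finally, an invariant graph $c=\chi(w)$ satisfies $w\chi_l'=\rho_l\chi_l$. Since $\rho_l\notin\mathbb Z$, this forces $\chi=0$. ∎

We fix a small polydisc $\{|w|<r,\ |c_l|<r\}$ at each ray and call it a *chart*. In a chart, $|x|\asymp1/|w|$. Along solutions, $s=w^\nu$ satisfies $\dot s=1$, and $c_lw^{-\rho_l}$ is constant.

### A.2 Invariant hypersurfaces do not move

**Lemma 2.** *Let $\Delta\subset\mathbb C$ be a disc and $H\subset\mathbb C^J\times\Delta$ an irreducible closed analytic hypersurface. If $H$ is tangent to $\partial_t+f$, then it is tangent to $\partial_t$.*

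*Proof.* Suppose $H$ is not tangent to $\partial_t$. Its regular part is connected, so no open piece of $H$ is tangent to $\partial_t$. The function $t$ is nonconstant on $H$, so $t(H)$ contains a disc $\Delta'\Subset\Delta$.

*Step 1: the shape of $H$ near a ray.* Put $\tau=t-w^\nu$. For small $r'$, the set
$$U=\{0<|w|<r',\ |c_l|<r',\ \tau\in\Delta'\}$$
lies in $\mathbb C^J\times\Delta$. In the coordinates $(w,c,\tau)$ we have $\partial_t+f=D/(\nu w^\nu)$. By (C), $H\cap U$ has a reduced equation $g$, where $g=1$ if the intersection is empty. Tangency gives $Dg=qg$ with $q$ holomorphic on $U$.

Expand $q=\sum_kq_k(\tau)w^{k_1}c^{k'}$, where $k=(k_1,k')\in\mathbb Z\times\mathbb N_0^{J-1}$, and set
$$\varphi=\sum_{k\ne0}\frac{q_k(\tau)}{k_1+\rho\cdot k'}\,w^{k_1}c^{k'}.$$
The terms of the series for $q$ decay geometrically on compact subsets of $U$. By (2), the series for $\varphi$ therefore converges on $U$. The function $g^*=e^{-\varphi}g$ satisfies $Dg^*=q_0(\tau)g^*$.

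If a Laurent coefficient $g_k^*(\tau)$ is not identically zero, then $q_0\equiv k_1+\rho\cdot k'$. By (2), this can hold for only one $k$. Hence $g^*=\beta(\tau)w^{k_1}c^{k'}$ with $\beta\not\equiv0$. The hypersurfaces $\{c_l=0\}$ are tangent to $\partial_t$, so $k'=0$. We conclude that
$$H\cap U=\{\beta(\tau)=0\}.$$

*Step 2: $H$ extends across infinity.* Choose $t'\in\Delta'$ at which none of the finitely many functions $\beta$ vanishes. The closure $\overline H$ in $\mathbb P^J\times\Delta$ then misses $(a,t')$ for every ray $a$. By (T) with $L'=L\times\Delta$, it is an analytic hypersurface.

Its slice at $t'$ is nonempty and proper, so it is a projective hypersurface by Chow's theorem. Since $J\ge2$, the slice meets $L$. The intersection $V$ contains no ray, so it is a nonempty hypersurface of $L$.

*Step 3: counting rays.* Let $v$ be a local equation of $L$. The field $v^\nu(\partial_t+f)$ extends holomorphically across $L\times\Delta$, and its local flow preserves both $L\times\Delta$ and $\overline H$. On $L\times\Delta$ it fixes $t$ and moves directions as $F$ does. So the cone over $V$ is invariant under $F$. Its reduced homogeneous equation $R$, of degree $d\ge1$, thus satisfies
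$$F\cdot\nabla R=QR$$
for a form $Q$ of degree $\nu$.

Put $G(x)=F(x)-Q(x)x/d$. Every nonzero zero of $G$ spans a ray. Conversely, let $F(a)=\mu a$ with $a\neq0$. Euler's identity gives $d\mu R(a)=Q(a)R(a)$. Since $R(a)\ne0$, we get $G(a)=0$.

The components of $G$ are therefore forms of degree $n$ with exactly $1+n+\dots+n^{J-1}$ common zeros in $\mathbb P^{J-1}$. By Bézout's theorem, a finite common zero set of such forms has at most $n^{J-1}$ points. This is a contradiction. ∎

**Lemma 3.** *If $\Theta$ is holomorphic on $\mathbb C^J\times\Delta$ and vanishes on a nonempty open piece of a hypersurface $\{t=t^*+s(x)\}$, then $\Theta=0$.*

*Proof.* Otherwise, some irreducible component of $\{\Theta=0\}$ contains an open piece of that hypersurface. The piece is tangent to $\partial_t+f$, so the whole component is. The piece is not tangent to $\partial_t$, contradicting Lemma 2. ∎

### A.3 Proof of Theorem 1(a) and (c)

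The next lemma removes one sampled state from a relation.

**Lemma 4.** *Fix a chart, with points written $x(w,c)$. Let $0<|w_0|<r_1\le r$ and $\Delta=\{|t|<r_1^\nu\}$. Let $B\subset\mathbb C^{J-1}$ be a polydisc about $0$, and let $\Theta$ be holomorphic on $\mathbb C^J\times\Delta\times B$. Suppose that, for $(w,b)$ near $(w_0,0)$,*
$$\Theta\big(x(w,c),w^\nu,b\big)=0\quad\text{when }c_l=b_l(w/w_0)^{\rho_l}\text{ for all }l.$$
*Then $\Theta=0$.*

*Proof.* Expand
$$\Theta(x(w,c),w^\nu,b)=\sum_{\alpha,\beta}h_{\alpha\beta}(w)c^\alpha b^\beta.$$
The coefficients are single-valued on $0<|w|<r_1$. Substitute for $c$ and take the coefficient of $b^\delta$. This gives the finite identity
$$\sum_{\alpha+\beta=\delta}h_{\alpha\beta}(w)(w/w_0)^{\rho\cdot\alpha}=0.$$
One turn around $w=0$ multiplies the term with index $\alpha$ by $e^{2\pi\mathrm i\rho\cdot\alpha}$. These multipliers are distinct by (2). Repeated turns give a Vandermonde system, so every $h_{\alpha\beta}$ vanishes. For each $b$, Lemma 3 now applies with $t^*=0$. ∎

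The map $X_f$ is holomorphic on the open set of complex initial conditions whose solutions exist on $[0,T]$. If $\Psi\circ X_f$ vanishes on $K$, or near one point, it vanishes on the corresponding connected component. We use induction on $m$. The case $m=0$ is the identity theorem.

**Case (a).** Choose a solution $x^*(t)$, $-r_0\le t<0$, on a separatrix, with $s(x^*(t))=t$. Choose a complex ball containing $K$ and $x^*(-r_0)$. Let $T_0<r_0$ be so small that solutions from this ball exist on $[0,T_0]$.

Let $T\le T_0$, and let $\Psi$ vanish on $X_f(K)$. The ball and the arc $\{x^*(t):-r_0\le t<-T\}$ form a connected set on which $X_f$ is defined. So $\Psi\circ X_f=0$ near that arc.

For $j<m$, the functions $x^*(t+t_j-T)$ are holomorphic near the closure of a small disc $\Delta$ about $0$. Choose $\varepsilon>0$ so small that $-\varepsilon\in\Delta$ and $T+\varepsilon<r_0$. Write $x^*(-\varepsilon)=x(w_0,0)$, and let $x_b$ be the solution with $x_b(-\varepsilon)=x(w_0,b)$. By holomorphic dependence on initial conditions, the functions
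$$z_j(t,b)=x_b(t+t_j-T),\qquad j<m,$$
are holomorphic on $\Delta\times B$ for a small polydisc $B$.

By (3), the function $\Theta(x,t,b)=\Psi(z_0,\dots,z_{m-1},x)$ satisfies the hypothesis of Lemma 4, so it vanishes. Near $(-\varepsilon,0)$, the map $(t,b)\mapsto z_0$ is a local biholomorphism. Hence, for every fixed $x$, the function $\Psi(\cdot,x)$ vanishes on the sampled trajectories of the grid $t_0,\dots,t_{m-1}$ that start near $x^*(-T-\varepsilon)$. Continuing back along the arc, it vanishes on those that start in $K$. Induction gives $\Psi=0$.

**Case (c).** We show that $\Psi=0$ whenever $\Psi\circ X_f$ vanishes near some point of $\mathcal R$. By connectedness, it then vanishes near all of $\mathcal R$.

The real separatrix arc reaches infinity in finite time, since $\dot s=1$. This must happen in backward time. So $\mathcal R$ contains a solution $x^*(t)$, $t>0$, that lies on the separatrix with $s(x^*(t))=t$ for small $t$.

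For $j\ge1$, the functions $x^*(t+t_j)$ are holomorphic near the closure of a small disc $\Delta$ about $0$. Choose a positive $\varepsilon\in\Delta$ and write $x^*(\varepsilon)=x(w_0,0)$. Define $x_b$ by $x_b(\varepsilon)=x(w_0,b)$, and put $z_j(t,b)=x_b(t+t_j)$. Lemma 4 gives $\Psi(x,z_1,\dots,z_m)=0$ for all $x$.

Thus $\Psi(x,\cdot)$ vanishes on the sampled trajectories of the grid $(t_j-t_1)_{j\ge1}$ that start near $x^*(\varepsilon+t_1)\in\mathcal R$. Induction gives $\Psi=0$. ∎

### A.4 Proof of Theorem 1(b)

Let $J=2$. There are finitely many equilibria and separatrices, and each complex orbit meets $\mathbb R^2$ in a null set. So we can fix a point of $K$ whose solution $x(t)$ is nonconstant and never meets a separatrix under continuation in complex time.

The quantity $t-s(x(t))$ is locally constant wherever $x(t)$ lies in a chart. The Riemann surface of $x$ is second countable. So the values of this quantity, over all sheets and charts, form a countable set $S$. Define $E=S-S$.

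**Lemma 5.** *There is a constant $C$ with the following property. From any point of this orbit with sufficiently large norm $R$, the solution can be continued along a time path that stays within distance $CR^{-\nu}$ of its start, with $|x|\ge R/C$ throughout. The path ends with $w\to0$ radially, in a chart with $\operatorname{Re}\rho>0$.*

*Proof.* By (F), $\sum1/\rho=1$, so some ray $a^+$ has $\operatorname{Re}\rho>0$. We use at most three moves.

1. Suppose the point lies in a chart with $\operatorname{Re}\rho\le0$ and $|c|<r/2$. We have $c\ne0$. If $\operatorname{Re}\rho<0$, decrease $|w|$ radially. If $\operatorname{Re}\rho=0$, rotate $w$ in the direction that increases $|c|$. Stop at $|c|=r/2$.
2. Suppose the point is not in the region $|c|<r/2$ of any chart. It is then close to a fixed compact subset of $L\setminus\{\text{rays}\}$. This punctured line is a regular leaf of the foliation generated by the local fields $v^\nu f$. Take a path in it leading into the region $|c|<r/4$ at $a^+$, and lift the path to the nearby leaf. By compactness and Grönwall's inequality, $1/|x|$ changes by a uniformly bounded factor, and the time path has length $O(R^{-\nu})$.
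3. In a chart with $\operatorname{Re}\rho>0$, let $w\to0$ radially. Then $c\to0$, so the solution stays in the chart.

In moves 1 and 3, $|w|$ does not increase and $t-w^\nu$ is constant. This gives the stated bounds. ∎

Put $z(t)=(x(t+t_j))_{j=0}^m$. We prove the stronger statement that an entire function $\Psi$ with $\Psi(z(t))=0$ near $t=0$ is zero. We use induction on the number of blocks, the case of no blocks being trivial. Write $|z|=\max_j|z_j|$.

*Step 1: a minimal set of large blocks.* Let $\Gamma$ be the set of values of all continuations of $z$. It is unbounded, because otherwise $z$ would extend to a bounded, nonconstant entire function. Choose a minimal index set $I$ for which some sequence $z^k\in\Gamma$ satisfies
$$R_k:=|z^k|\to\infty,\qquad |z^k_j|=o(R_k)\quad\text{for }j\notin I.$$
By minimality, there is $\eta>0$ such that every $z\in\Gamma$ satisfies
$$|z|\ge1/\eta\ \text{ and }\ \max_{j\notin I}|z_j|\le\eta|z|\quad\Longrightarrow\quad\min_{l\in I}|z_l|\ge\eta|z|. \tag{4}$$

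Take $k$ large and $i\in I$ with $|z_i^k|=R_k$. Let $\Delta$ be the disc of radius $2CR_k^{-\nu}$ about the current time. A solution of initial norm at most $R'$, with $R'\ge1$, stays below $2R'$ on a time disc of radius proportional to $R'^{-\nu}$. So the blocks outside $I$ are holomorphic and $o(R_k)$ on $\Delta$.

Consider any path in $\Delta$ along which $z_i$ continues with $|z_i|\ge R_k/C$. By (4), no other block can blow up along it. So the whole tuple continues, and
$$\eta|z_i|\le|z_l|\le|z_i|/\eta\qquad(l\in I). \tag{5}$$
Follow the path given by Lemma 5. It ends at some $t^*\in\Delta$. Near its end, $z_i$ has chart coordinates $(w,c)$ with $t=t^*+w^\nu$ and $c\to0$.

*Step 2: only one block blows up.* Suppose $l\in I\setminus\{i\}$. Let $w_q\to0$ along the final segment, and set
$$u_q(\zeta)=w\,z_l(t^*+w^\nu),\qquad w=w_qe^\zeta.$$
For $\zeta$ in any fixed disc and $q$ large, $z_i$ stays in its chart. By (5), $u_q$ is holomorphic on that disc, and $|u_q|$ is bounded above and below by positive constants independent of the disc. By the theorems of Montel and Liouville, a subsequence converges to a constant $a\ne0$. Passing to the limit in
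$$u_q'=u_q+\nu w^nf(u_q/w)$$
gives $a+\nu F(a)=0$. So $a$ spans a ray.

Thus every limit point of $z_l$ in $\mathbb P^2$ along the segment is a ray. There are finitely many rays, so $z_l$ converges to one of them and eventually stays in its chart. There $t-s(z_l(t))$ is constant, and it equals $t^*$. Both $t^*+t_i$ and $t^*+t_l$ then belong to $S$, so $t_i-t_l\in E$. This is excluded, and hence $I=\{i\}$.

*Step 3: removing that block.* Let $\Theta(x,t)$ be $\Psi(z(t))$ with block $i$ replaced by a free variable $x$. It is holomorphic on $\mathbb C^2\times\Delta$.

Fix a small $w$ on the final segment. Rotate it about $0$ in a direction in which $|c|$ does not increase. Each turn multiplies $c\neq0$ by the same factor $e^{\pm2\pi\mathrm i\rho}$, which is not a root of unity. So the function $c\mapsto\Theta(x(w,c),t^*+w^\nu)$ has infinitely many zeros in a compact subset of its disc, and it vanishes identically.

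This holds for a segment of values of $w$, hence on an open piece of $\{t=t^*+s(x)\}$. Lemma 3 gives $\Theta=0$. For each fixed value of block $i$, the function $\Psi$ therefore vanishes on a continuation of the remaining blocks, and so on their original germ. Induction gives $\Psi=0$. ∎

### A.5 Proof of Proposition 2

We first show that, outside a proper algebraic set of complex coefficients, each ray depends holomorphically on the coefficients and its exponent vector $\rho$ is a submersion.

The pairs $(F,\mathbb Ca)$ with $F(a)\in\mathbb Ca$ form a vector bundle over $\mathbb P^{J-1}$. It is irreducible and has the same dimension as the coefficient space. The exponents take arbitrary values, as shown by $a=e_1$, $F_1=x_1^n$ and $F_l=\mu_lx_1^{n-1}x_l$. So, outside a proper subvariety of the bundle, $\mu\ne0$, the exponents are distinct and nonzero, and they define a local submersion. Nonzero exponents make the projection to the coefficient space a local isomorphism. It remains to remove the projection of that subvariety and the zero set of the resultant of $F$.

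For $F_j=x_j(Ax)_j$, assume that all principal minors of $A$ are nonzero. Then $F$ has no nontrivial zero. A ray with support $\Lambda$ is spanned by the vector with $a_\Lambda=A_{\Lambda\Lambda}^{-1}\mathbf 1$, and $\mu=1$. Its exponents are of two kinds:

- the numbers $1-(Aa)_l$ for $l\notin\Lambda$;
- the negatives of the eigenvalues of $\operatorname{diag}(a_\Lambda)A_{\Lambda\Lambda}$ on $\mathbb C^\Lambda/\mathbb Ca_\Lambda$.

Matrices with $A_{\Lambda\Lambda}\mathbf 1=\mathbf 1$ already give arbitrary exponents. So the exponent map is again generically a submersion.

In both cases, the excluded algebraic set meets the real coefficients in a null set. Take a small real cube outside it. By the submersion property, for every integer vector $k'\neq0$, the real or imaginary part of $k'\cdot\rho$ has a partial derivative of constant sign and modulus at least $\gamma'|k'|$ on the cube. Here $\gamma'>0$ does not depend on $k'$. Hence the set where
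$$|k_1+k'\cdot\rho|<|k|^{-J-1}$$
has measure $O(|k|^{-J-1})$, and the set where $k_1+k'\cdot\rho=0$ is null. These bounds are summable over $k$, so the Borel–Cantelli lemma gives (2) almost everywhere. ∎

### A.6 Statistical consequences

**Proof of Proposition 1.** Let $\phi$ be the density of $\sigma Z$, extended holomorphically, and let $\pi$ be the density of $P=P_{f,p}$. Since $X_f(K)$ is bounded,
$$\pi(y)\ge C^{-1}e^{-|y|^2/2\sigma^2-C|y|}.$$
For $z$ in a compact subset of $\mathbb C^M$, we also have $|\phi(y-z)|\le C'e^{-|y|^2/2\sigma^2+C'|y|}$. Therefore
$$z\mapsto k_z:=\phi(\cdot-z)/\pi\quad\text{is holomorphic from }\mathbb C^M\text{ to }L^2(P). \tag{6}$$
So $\Psi(z)=\int\psi(y)\phi(y-z)\,dy$ is entire. It vanishes on $X_f(K)$, and hence everywhere. The function $e^{z\cdot z/2\sigma^2}\Psi(z)$ is the Laplace transform of $\psi\phi$ at $z/\sigma^2$, so $\psi=0$. ∎

**Proof of Theorem 2.** By Fubini's theorem, for almost every $\theta$ the derivative $\psi=\partial_\theta\ell(\theta,\cdot)$ exists almost everywhere. Fix such a $\theta$ with $f_\theta$ relation-free. The growth bound gives $\psi\in L^2(P_{f_\theta,p})$. Dominated convergence and local minimality give
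$$\int_K\mathbb E[\psi(Y)\mid\xi]\,p(\xi)\,d\xi=0\qquad\text{for all }p\in\mathcal P.$$
Since $\mathcal P$ spans $L^\infty(K)$, the conditional expectation vanishes. Proposition 1 gives $\psi=0$. By Fubini's theorem again, for almost every $y$ the Lipschitz function $\ell(\cdot,y)$ has zero derivative almost everywhere. It is therefore constant. ∎

**Proof of Theorem 3(i).** Put $P=P_{f_\theta,p}$. The density of $P_{f_{\theta'},p}$ with respect to $P$ is $\int k_{X_{f_{\theta'}}(\xi)}\,p(\xi)\,d\xi$. By (6) and smooth dependence of the flow on $\theta'$, at $\theta'=\theta+u/\sqrt N$ it equals
$$L_N=1+N^{-1/2}S_u+o(N^{-1/2})\quad\text{in }L^2(P),$$
where $S_u$ has mean zero.

For bounded $a$ with $\int ap=0$, put $\mathcal Aa=\mathbb E[a(\xi)\mid Y]$. These functions are dense in the mean-zero subspace of $L^2(P)$. Indeed, a mean-zero $\psi$ orthogonal to all of them has $\mathbb E[\psi\mid\xi]=0$, and so vanishes by Proposition 1.

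Choose $a_N$ with $\mathcal Aa_N\to S_u$, slowly enough that $\|a_N\|_\infty=o(\sqrt N)$. For large $N$, set $p_N=p(1+a_N/\sqrt N)\in\mathcal P$. The density of $P_{f_\theta,p_N}$ with respect to $P$ is $L_N'=1+\mathcal Aa_N/\sqrt N\ge1/2$. Hence
$$\chi^2\big(P_{f_{\theta+u/\sqrt N},p}\,\big\|\,P_{f_\theta,p_N}\big)\le2\|L_N-L_N'\|_{L^2(P)}^2=o(1/N).$$
The Kullback–Leibler divergence between the $N$-fold products tends to zero, and Pinsker's inequality completes the proof. ∎

**Proof of Theorem 3(ii).** With the $L^\infty$ metric on $\mathcal P$, the space $\mathcal I\times\mathcal P$ is open in a complete metric space, so it is a Baire space. Suppose the estimators exist. The sets
$$B_C=\Big\{(\theta,p):\ P^{\otimes N}_{f_\theta,p}\big(\sqrt N|\hat\theta_N-\theta|>C\big)\le\tfrac14\ \text{ for all }N\Big\},\qquad C=1,2,\dots,$$
then cover this space, and they are closed by Fatou's lemma. So some $B_C$ has an interior point $(\theta,p)$, and we may choose it with $f_\theta$ relation-free.

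Apply (i) with $u=3C$. For large $N$, both $(\theta+3C/\sqrt N,p)$ and $(\theta,p_N)$ lie in $B_C$. Their data laws give probability at least $3/4$ to two disjoint events, so their total variation distance is at least $1/2$. This contradicts (i). ∎
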